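\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}

\title{A short proof of the best attainable rates\\ for the memory parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives a short and self-contained proof of Soulier's minimax lower
  bound for the memory parameter of a stationary process whose spectral density
  is regularly varying at zero. The proof comes down to Jensen's inequality for
  the eigenvalues of a covariance matrix and one explicit integral. It gives a
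  bound for every sample size. We also give a short proof of the matching upper
  bound for the log-periodogram (GPH) estimator, and remove a technical
  condition from it.
\end{abstract}

\section{Introduction}

Consider a centred stationary process $\{X_j\}$ with spectral density $f$,
normalised by
\[
  \E[X_jX_k] = \int_{-\pi}^{\pi} f(x)\,\re^{\ri(j-k)x} \rd x \; .
\]
Suppose that $f(x)=|x|^{-\alpha}L(x)$, where $\alpha\in(-1,1)$ and $L$ is slowly
varying at zero. The problem is to estimate the memory parameter $\alpha$ from
$X_1,\dots,X_n$ when $L$ is unknown.

If $L(x)=C+O(|x|^\rho)$, the best rate of convergence is $n^{\rho/(2\rho+1)}$.
This was shown by \citet{GRS}, following the work of \citet{HW} on the tail index
of a distribution. For the tail index, \citet{Drees} went on to treat general
classes of slowly varying functions. \citet{Soulier} did the same for the memory
parameter. His main result is a lower bound, Theorem~\ref{theo:lower} below,
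according to which the rate can be logarithmic or even slower.

The only proof of this theorem known to us is the original one. It compares two
Gaussian processes, one with a spectral pole at the origin and the other with a
spectral zero. It needs bounds on both the mean and the variance of their
log-likelihood ratio, a quadratic form in the inverses of two Toeplitz matrices.
These bounds are the hard step, and for them the reader is sent to
\citet[Lemma~2]{GRS}. The conclusion is then reached by truncating the likelihood
ratio and applying Chebyshev's inequality.

We keep Soulier's two spectral densities and replace the analysis of the
likelihood ratio by a convexity argument. The Kullback--Leibler divergence of a
Gaussian sample from white noise is a sum of values of a convex function at the
eigenvalues of the covariance matrix. Each eigenvalue is an average of the
spectral density. Jensen's inequality therefore bounds the divergence by an
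integral, which here has a closed form. The pole and the zero are covered by the
same computation. No variance bound, matrix norm estimate or truncation is needed,
and no result is quoted from the papers above.

The tools are classical. White noise is already the reference distribution in
\citet{GRS}. The reduction to two hypotheses is due to \citet{LeCam}; it is
presented, with the inequalities between distances that we use, in
\citet[Chapter~2]{Tsybakov}. The eigenvalue inequality is a case of the
inequality of \citet{Berezin} and \citet{Lieb}, and we reproduce its usual proof;
see \citet[Proposition~2.1]{CM}. For our convex function it amounts to Szeg\H{o}'s
lower bound on a Toeplitz determinant \citep{GS}.

Section~\ref{sec:lower} contains the lower bound and the whole of its proof. The
other two sections are a complement on which that proof does not depend.
Section~\ref{sec:upper} shows that the bound is attained, using two lemmas proved
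in Section~\ref{sec:technical}.

\section{Lower bound}\label{sec:lower}

Throughout, $\eta^*$ is a non decreasing function on $[0,\pi]$, positive on
$(0,\pi]$, which tends to $0$ at zero and is regularly varying there with index
$\rho\geq0$. The last condition means that $\eta^*(\ell x)/\eta^*(x)\to\ell^\rho$
as $x\to0$, for every $\ell>0$. The following classes are those of
\citet{Soulier}.

\begin{definition}
  An even function $L$ on $[-\pi,\pi]$ belongs to $SV(\eta^*)$ if $L(\pi)>0$ and
  there is a measurable function $\eta$ with $|\eta|\leq\eta^*$ such that
  \[
    L(x) = L(\pi)\exp\Big\{-\int_x^\pi \frac{\eta(s)}{s}\rd s\Big\} \; ,
    \qquad 0<x\leq\pi \; .
  \]
\end{definition}

Write $\E_{\alpha,L}$ for the expectation under the centred Gaussian process with
spectral density $|x|^{-\alpha}L(x)$. For $\delta\in(0,1]$, the minimax risk is
\[
  R_n(\delta) = \inf_{\hat\alpha_n}\ \sup_{L\in SV(\eta^*)}\ \sup_{|\alpha|<\delta}
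  \E_{\alpha,L}|\hat\alpha_n-\alpha| \; ,
\]
where $\hat\alpha_n$ ranges over all estimators based on $X_1,\dots,X_n$.

\begin{theorem}\label{theo:lower}
  Let $\delta\in(0,1]$. For all $n\geq1$ and all $t\in(0,\pi]$ such that
  $\eta^*(t)<\min(\delta,1/3)$,
  \begin{equation}\label{eq:finite}
    R_n(\delta) \geq \eta^*(t)\big\{1-\eta^*(t)\sqrt{nt}\,\big\} \; .
  \end{equation}
  Consequently, if the sequence $t_n$ satisfies
  \begin{equation}\label{eq:tn}
    \lim_{n\to\infty}\eta^*(t_n)\sqrt{nt_n} = 1 \; ,
  \end{equation}
  then
  \begin{align}
    \liminf_{n\to\infty} R_n(\delta)/\eta^*(t_n) &> 0 \quad\text{if } \rho>0 \; ,
    \label{eq:positive}\\
    \liminf_{n\to\infty} R_n(\delta)/\eta^*(t_n) &\geq 1 \quad\text{if } \rho=0 \; .
    \label{eq:slow}
  \end{align}
\end{theorem}

Extending the supremum to all second order stationary processes with these
spectral densities can only increase the risk. Thus \eqref{eq:positive} and
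\eqref{eq:slow} with $\delta=1$ give Theorem~1 of \citet{Soulier} in full. We
recall two of his examples.

\begin{example}
  For $\eta^*(s)=cs^\rho$ with $c,\rho>0$, take $t_n=(c^2n)^{-1/(2\rho+1)}$. The
  risk is at least of order $n^{-\rho/(2\rho+1)}$.
\end{example}

\begin{example}
  If $\eta^*(s)=c/\log(1/s)$ near zero, then $L$ may behave like
  $\log^{\pm c}(1/x)$. With $t_n=\log^2(n)/(c^2n)$, the risk is at least
  $\{c+o(1)\}/\log n$.
\end{example}

\begin{proof}[\bf Proof of Theorem~\ref{theo:lower}]
Put $a=\eta^*(t)$. For $|\theta|\leq a$, define
\[
  g_\theta(x) = \min(|x|/t,\,1)^{-\theta} = |x|^{-\theta}\max(|x|,t)^{\theta} \; .
\]
The function $\max(|x|,t)^\theta/(2\pi)$ belongs to $SV(\eta^*)$, with
$\eta=\theta\mathbf 1_{(t,\pi]}$, because $\eta^*$ is non decreasing. So
$g_\theta/(2\pi)$ is an admissible spectral density with memory parameter
$\theta$. Let $p_\theta$ be the density on $\mathbb R^n$ of the corresponding
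Gaussian sample. Since $g_0=1$, the density $p_0$ is standard normal.

Fix $\theta$. Let $\Gamma$ be the covariance matrix of the sample, with
eigenvalues $\lambda_1,\dots,\lambda_n$ and orthonormal eigenvectors
$u_1,\dots,u_n$. Set
\[
  w_j(x)=\frac1{2\pi}\Big|\sum_{k=1}^n u_{j,k}\,\re^{\ri kx}\Big|^2 \; .
\]
Parseval's identity, on $[-\pi,\pi]$ and in $\mathbb C^n$, and the relation
$\lambda_j=u_j^{\top}\Gamma u_j$ give
\[
  \int_{-\pi}^\pi w_j = 1 \; , \qquad
  \sum_{j=1}^n w_j = \frac n{2\pi} \; , \qquad
  \lambda_j = \int_{-\pi}^\pi g_\theta\, w_j > 0 \; .
\]
The function $\phi(v)=v-1-\log v$ is convex, so
$\phi(\lambda_j)\leq\int\phi(g_\theta)w_j$ by Jensen's inequality. Summing over
$j$, we get
\begin{align}
  2\int p_\theta\log\frac{p_\theta}{p_0}
  &= \operatorname{tr}\Gamma-n-\log\det\Gamma
   = \sum_{j=1}^n\phi(\lambda_j)
   \leq \frac n{2\pi}\int_{-\pi}^\pi\phi(g_\theta) \nonumber\\
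  &= \frac{nt}\pi\int_0^1(v^{-\theta}-1+\theta\log v)\rd v
   = \frac{nt\,\theta^2}{\pi(1-\theta)}
   \leq \frac{nta^2}2 \; , \label{eq:kl}
\end{align}
where the last step uses $|\theta|\leq a\leq1/3$. By the Cauchy--Schwarz
inequality, the bound $1-v\leq-\log v$ and \eqref{eq:kl},
\begin{align*}
  \|p_\theta-p_0\|_1^2
  &\leq 4\int(\sqrt{p_\theta}-\sqrt{p_0})^2
   = 8\int p_\theta\Big(1-\sqrt{p_0/p_\theta}\Big) \\
  &\leq 4\int p_\theta\log\frac{p_\theta}{p_0} \leq nta^2 \; .
\end{align*}
Hence $\|p_a-p_{-a}\|_1\leq2a\sqrt{nt}$. Every estimator satisfies
$|\hat\alpha_n-a|+|\hat\alpha_n+a|\geq2a$, so its maximal risk is at least
\begin{align*}
  \frac12\int\big\{|\hat\alpha_n-a|\,p_a+|\hat\alpha_n+a|\,p_{-a}\big\}
  &\geq a\int\min(p_a,p_{-a}) \\
  &= a\big\{1-\tfrac12\|p_a-p_{-a}\|_1\big\}
   \geq a\big\{1-a\sqrt{nt}\,\big\} \; .
\end{align*}
This is \eqref{eq:finite}.

Under \eqref{eq:tn}, $t_n\eta^*(t_n)^2\to0$, and so $t_n\to0$. For
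$\ell\in(0,1)$ and $n$ large, we may therefore take $t=\ell t_n$ in
\eqref{eq:finite}. This gives
\[
  \liminf_{n\to\infty}R_n(\delta)/\eta^*(t_n)\geq\ell^\rho\,(1-\ell^{\rho+1/2}) \; .
\]
The right-hand side is positive, and if $\rho=0$ it tends to $1$ as $\ell\to0$.
\end{proof}

\section{Upper bound}\label{sec:upper}

A comparison with white noise also shows that Theorem~\ref{theo:lower} is sharp.
Let $x_k=2\pi k/n$ and $d_{X,k}=(2\pi n)^{-1/2}\sum_{j=1}^nX_j\re^{-\ri jx_k}$.
For a bandwidth $m$ with $2\leq m<n/2$, the estimator of \citet{GPH} is
\[
  \hat\alpha(m) = -s_m^{-2}\sum_{k=1}^m\nu_k\log|d_{X,k}|^2 \; ,
\]
where $\nu_k=\log k-m^{-1}\log(m!)$ and $s_m^2=\sum_{k=1}^m\nu_k^2$. The weights
satisfy $\sum_k\nu_k=0$ and $|\nu_k|\leq1+\log(m/k)$, and
$s_m^2/m\to\int_0^1(1+\log v)^2\rd v=1$. From here on, $\delta\in(0,1)$ is fixed,
and $C$ stands for positive constants that depend only on $\delta$ and $\eta^*$.

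\begin{theorem}\label{theo:upper}
  For $2\leq m<n/2$, $|\alpha|\leq\delta$ and $L\in SV(\eta^*)$,
  \begin{equation}\label{eq:upper}
    \big\{\E_{\alpha,L}(\hat\alpha(m)-\alpha)^2\big\}^{1/2}
    \leq \eta^*(x_m)+Cm^{-1/2} \; .
  \end{equation}
  In particular, suppose that $\rho=0$, that \eqref{eq:tn} holds and that
  \begin{equation}\label{eq:m}
    m^{1/2}\eta^*(t_n)\to\infty \; , \qquad \eta^*(m/n)/\eta^*(t_n)\to1 \; .
  \end{equation}
  Then the right-hand side of \eqref{eq:upper} is $\eta^*(t_n)\{1+o(1)\}$.
\end{theorem}

\begin{remark}
  The resulting asymptotic bound is Theorem~2 of \citet{Soulier}, where it is
  proved under the further assumption
  $\log(m)\int_{m/n}^\pi s^{-1}\eta^*(s)\rd s=o(m\eta^*(m/n))$. That paper leaves
  open whether this assumption can always be met. Theorem~\ref{theo:upper} shows
  that it is not needed.
\end{remark}

If $\rho>0$, the choice $m=\lceil nt_n\rceil$ gives a risk of order
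$\eta^*(t_n)$. If $\rho=0$, then \eqref{eq:m} holds for
$m=\lceil K_nnt_n\rceil$ as soon as $K_n\to\infty$ slowly enough, and the two
theorems identify the constant.

\begin{corollary}
  If $\rho=0$ and \eqref{eq:tn} holds, then $R_n(\delta)/\eta^*(t_n)\to1$ for every
  $\delta\in(0,1)$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
With $Z_k=d_{X,k}/\sqrt{f(x_k)}$ and $h_k=\log L(x_k)$, we have
\[
  \hat\alpha(m)-\alpha
  = -s_m^{-2}\sum_{k=1}^m\nu_kh_k-2s_m^{-2}\sum_{k=1}^m\nu_k\log|Z_k| \; .
\]
By Lemma~\ref{lem:log} below, the second term has $L^2$ norm at most $Cm^{-1/2}$.
For the first, the definition of $SV(\eta^*)$ gives
$|h_k-h_j|\leq\eta^*(x_m)|\nu_k-\nu_j|$ for $j,k\leq m$. Since $\sum_k\nu_k=0$,
\begin{align*}
  \Big|\sum_k\nu_kh_k\Big|
  &= \frac1{2m}\Big|\sum_{j,k}(\nu_k-\nu_j)(h_k-h_j)\Big| \\
  &\leq \frac{\eta^*(x_m)}{2m}\sum_{j,k}(\nu_k-\nu_j)^2 = \eta^*(x_m)\,s_m^2 \; .
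\end{align*}
This proves \eqref{eq:upper}. Under \eqref{eq:m}, $m\to\infty$ and $m/n\to0$.
Slow variation then gives $\eta^*(x_m)\sim\eta^*(m/n)\sim\eta^*(t_n)$, while
$m^{-1/2}=o(\eta^*(t_n))$.
\end{proof}

\section{Technical results}\label{sec:technical}

The two lemmas below serve only for Theorem~\ref{theo:upper}, whose assumptions
and notation we keep. The approximation of $Z_k$ by the Fourier transform of a
white noise goes back to \citet{Bartlett}. It was used under long memory by
\citet{Robinson} and, for the log-periodogram, by \citet{Velasco}.

\begin{lemma}\label{lem:coupling}
  There are independent standard complex Gaussian variables $W_k$,
  $1\leq k<n/2$, jointly Gaussian with $X$, such that $\E|Z_k-W_k|^2\leq C/k$.
  Moreover, $1/C\leq\E|Z_k|^2\leq C$.
\end{lemma}

\begin{proof}
Let $\varepsilon$ be the image of $X$ under the filter with transfer function
$f^{-1/2}$. It is a real Gaussian white noise with spectral density $1$. The
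variables $W_k=d_{\varepsilon,k}$ therefore have the stated law, and
\begin{equation}\label{eq:fejer}
  \E|Z_k-W_k|^2
  = \int_{-\pi}^\pi\Big(\sqrt{f(x)/f(x_k)}-1\Big)^2F_n(x-x_k)\rd x \; ,
\end{equation}
where $F_n(y)=\sin^2(ny/2)/\{2\pi n\sin^2(y/2)\}$.

Put $\beta=(1+\delta)/2$, $r=\big|\log(|x|/x_k)\big|$ and
\[
  z=\log\frac{f(x)}{f(x_k)}=\int_{x_k}^{|x|}\frac{\eta(s)-\alpha}{s}\rd s \; .
\]
We have $|\eta-\alpha|\leq\delta+\eta^*$. This function is bounded on $(0,\pi]$
and is at most $\beta$ near zero. Thus $|z|\leq\min(Cr,\,C+\beta r)$, and
\[
  (\re^{z/2}-1)^2\leq z^2\re^{|z|}\leq Cr^2\re^{\beta r} \; .
\]
The distance from $x-x_k$ to $2\pi\mathbb Z$ is at least $\big||x|-x_k\big|$, so
$F_n(x-x_k)\leq Cn^{-1}(|x|-x_k)^{-2}$. Substituting $|x|=vx_k$ in
\eqref{eq:fejer} gives
\[
  \E|Z_k-W_k|^2
  \leq\frac C{nx_k}\int_0^\infty\frac{\log^2v}{(v-1)^2}\max(v,1/v)^\beta\rd v
  \leq\frac Ck \; ,
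\]
the integral being finite because $\beta<1$. In particular $\E|Z_k|^2\leq C$.
Finally, $\E|Z_k|^2=\int_{-\pi}^\pi\re^zF_n(x-x_k)\rd x$. On the interval
$[x_k-\pi/n,x_k]$ we have $r\leq\log2$ and $F_n(x-x_k)\geq2n/\pi^3$. Hence
$\E|Z_k|^2\geq1/C$.
\end{proof}

\begin{lemma}\label{lem:log}
  For $2\leq m<n/2$, $\ \E\big(\sum_{k=1}^m\nu_k\log|Z_k|\big)^2\leq Cm$.
\end{lemma}

\begin{proof}
The bound holds with $W_k$ in place of $Z_k$, since the $W_k$ are i.i.d.\ and
$\sum_k\nu_k=0$. It remains to treat $\Delta_k=\log|Z_k|-\log|W_k|$.

First, $\E\Delta_k^2\leq C$. Indeed, by Lemma~\ref{lem:coupling}, the real or the
imaginary part of $Z_k$ is a centred normal variable $Y$ with variance between
$1/C$ and $C$, and $\log|Y|\leq\log|Z_k|\leq|Z_k|$.

Next, let $j\neq k$ both be at least $k_0$, and let $U\in\{Z_j,W_j\}$ and
$V\in\{Z_k,W_k\}$. Viewed in $\mathbb R^4$, the Gaussian vector $(U,V)$ is within
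$L^2$ distance $Ck_0^{-1/2}$ of $(W_j,W_k)$, whose covariance matrix is $I_4/2$.
We can thus fix $k_0$, depending only on $\delta$ and $\eta^*$, so that the
covariance matrix of $(U,V)$ has its eigenvalues in $[1/4,1]$. The density of
$(U,V)$ is then at most $C\re^{-(|u|^2+|v|^2)/2}$. As $|u|^{-3/2}$ is locally
integrable on $\mathbb C$, it follows that $\E|UV|^{-3/2}\leq C$. Now
\[
  |\Delta_k|\leq|Z_k-W_k|\,\big(|Z_k|^{-1}+|W_k|^{-1}\big) \; .
\]
H\"older's inequality with exponents $6$, $6$ and $3/2$, the equivalence of
Gaussian moments and Lemma~\ref{lem:coupling} yield
\[
  \E|\Delta_j\Delta_k|\leq C\,\|Z_j-W_j\|_6\,\|Z_k-W_k\|_6\leq C(jk)^{-1/2} \; .
\]
Separating the indices below $k_0$, the diagonal terms and the other terms, we
obtain
\[
  \E\Big(\sum_{k=1}^m\nu_k\Delta_k\Big)^2
  \leq C(1+\log m)^2+Cs_m^2+C\Big(\sum_{k=1}^m|\nu_k|k^{-1/2}\Big)^2 \; .
\]
The last sum is at most $\int_0^m\{1+\log(m/v)\}v^{-1/2}\rd v=6\sqrt m$, which
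completes the proof.
\end{proof}

\end{document}
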